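# MPC for Constrained Positive Systems on Graphs Is Exactly Optimal at a Worst-Case Horizon of Order $n\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schurig et al. recently certified model predictive control (MPC) without terminal conditions for positive systems in incidence form, with linear cost and box capacities. Their performance bound approaches the infinite-horizon optimum as the horizon $N$ grows, but never reaches it. We determine how far this bound can be improved. Consider networks with $n$ vertices for which their geometric program returns a constant of at most $\gamma$. MPC is exactly optimal on all of them once $N\ge(n+1)(\gamma+1)$. For $n\ge2$, $\gamma>2$ and every $N<n(\gamma-1)$, it is suboptimal on one of them. If $\gamma$ is only known to bound the ratio of optimal cost to holding cost, the worst-case threshold is still of order $n\gamma$, for $n\ge 2$ and $\gamma\ge2$. For large $\gamma$ and $\gamma\ln\gamma\ll N\ll n\gamma$, the exponential rate of the known bound is the best possible. The upper bounds rest on a monotonicity property of the optimal prices of a full network.

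## I. Introduction

We ask how long the prediction horizon must be before MPC loses nothing against the infinite-horizon optimum. The setting is that of Schurig, Ohlin, Rantzer, Tegling and Findeisen [1]. A commodity stored at the $n$ vertices of a graph must be moved to a goal, under storage and edge capacities and at linear cost.

The analysis in [1] starts from the unconstrained solution of [2]. A geometric program gives a constant $\gamma^\star$ that bounds the ratio of optimal cost to current holding cost. Relaxed dynamic programming [3] then bounds the relative loss of MPC by roughly $\gamma^\star e^{-N/\gamma^\star}$. Estimates of this type are tight for general nonlinear systems [4], but that does not settle the matter for routing problems. A related question is raised in [1] for the linear program of Moss and Segall [5], which requires an empty network at the final time: which horizon makes it feasible, and how well does it perform?

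We answer these questions with upper and lower bounds.

- MPC is optimal from every initial state if $N\ge(n+1)(\gamma^\star+1)$. The same holds at a graph-computable horizon that is never larger (Theorem 1).
- If $\gamma$ is any valid bound on the cost ratio, $N>144\,n\gamma$ suffices (Theorem 2). This bound can be arbitrarily smaller than the first, since $\gamma^\star$ only takes shortest routes into account.
- For $n\ge2$, $\gamma>2$ and $N<n(\gamma-1)$, MPC is suboptimal on a network with $\gamma^\star\le\gamma$. If only the cost ratio has to be at most $\gamma$, this extends to $N<2n(\gamma-1)$ (Theorem 3).

The same horizons govern the problem with terminal constraint $x(N)=0$. In terms of $\gamma^\star$, the worst-case threshold is therefore $(1+o(1))n\gamma^\star$ as $n,\gamma^\star\to\infty$. The examples also show that the rate $e^{-N/\gamma}$ is correct for $\gamma\ln\gamma\ll N\ll n\gamma$ (Corollary 1).

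The closest earlier results show that a finite horizon can reproduce the infinite-horizon solution, for quadratic costs [6], [7] and for linear costs [8]. The standard way to bound such a horizon is to count the steps needed to reach a set where the constraints are inactive. Related counting arguments are used to remove terminal constraints [9], [10]. In our setting, exponential decay of the optimal cost gives a count of about
$$\gamma\ln\frac{\gamma\, s^\top\bar x}{s_{\min}\,c_{\min}},$$
where $s$ contains the holding costs, $\bar x$ the storage capacities, and $c_{\min}$ is the smallest capacity. This is good for well-scaled data, but unbounded for fixed $n$ and $\gamma$. To our knowledge, no bound in terms of $n$ and $\gamma$ alone was known.

With equal holding costs and free edges, the problem is one of earliest arrival flows [11], [12]. General holding costs have been treated by approximation algorithms [13]. We borrow the time-expanded network from this literature. We also use the lattice method of Topkis [14] and the submodularity of network flow duals [15]. The additional observation is that the least optimal prices of a full network decrease in time and dominate those of every other initial state.

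*Notation:* Vector inequalities, the maximum $\vee$, the minimum $\wedge$ and scalar functions act element-wise. We write $(z)_+=\max\{z,0\}$.

## II. Problem Setup

Let $\mathcal V=\{1,\dots,n\}$. Edges $(i,j)$ lead from $i\in\mathcal V$ to $j\in\mathcal V\cup\{g\}$, and the goal $g$ is reachable from every vertex. With $B$ the incidence matrix without the row of $g$, the dynamics are
$$x(t+1)=x(t)+Bu(t).$$
The state set is $\mathbb X=\{x\mid 0\le x\le\bar x\}$. A step $(x,u)$ is *admissible* if
$$x,\;x+Bu\in\mathbb X,\qquad 0\le u\le\bar u,\qquad \textstyle\sum_j u_{ij}\le x_i\quad(i\in\mathcal V).$$
All capacities are positive and finite.

*Optimal Control Problem:* The stage cost is $\ell(x,u)=s^\top x+r^\top u$, with $s>0$ and $r\ge0$. Let $J_N(x,u)$ be the cost of $N$ admissible steps from $x$, and let $V_N(x)$ be its minimum. The infinite-horizon value is $V_\infty$, so $V_N\le V_{N+1}\le V_\infty$. The MPC law $\mu_N$ applies the first input of a minimiser, with ties broken arbitrarily. Its closed-loop cost is $J^{\rm cl}_\infty(x,\mu_N)$.

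**Assumption 1.** For all $N$ and all $x\in\mathbb X$, we have $V_N(x)\le\gamma s^\top x$.

Necessarily $\gamma\ge1$. By [1, Theorem 2], if $\gamma>1$ and $N>2+\ln(\gamma-1)/(\ln\gamma-\ln(\gamma-1))$, then
$$J^{\rm cl}_\infty(x,\mu_N)\le \frac{V_\infty(x)}{\alpha_N},\qquad \alpha_N=1-\frac{(\gamma-1)^N}{\gamma^{N-1}-(\gamma-1)^{N-1}}.\tag{1}$$

Without capacities, the infinite-horizon value is $p^\top x$ [2], where
$$p_g=0,\qquad p_i=s_i+\min_{(i,j)}(r_{ij}+p_j).$$
Fix a minimising successor $\nu(i)$ for each $i$. The controller of [1] sends a fraction $\lambda_i\in(0,1]$ of $x_i$ to $\nu(i)$. It is admissible if and only if
$$\lambda_i\bar x_i\le\bar u_{i\nu(i)},\qquad \sum_{k:\,\nu(k)=i}\lambda_k\bar x_k\le\lambda_i\bar x_i\qquad(i\in\mathcal V).\tag{2}$$
Its cost is $\hat p^\top x$, where $\hat p_g=0$ and $\hat p_i=s_i/\lambda_i+r_{i\nu(i)}+\hat p_{\nu(i)}$. Let $\gamma^\star$ be the minimum of $\max_i\hat p_i/s_i$ subject to (2). Then Assumption 1 holds with $\gamma=\gamma^\star$ [1, Propositions 1–3].

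We call a horizon $N$ *exact* if every optimal control of length $N$, from every $x\in\mathbb X$, yields $x(N-1)=0$.

**Lemma 1.** If $N$ is exact, then $J^{\rm cl}_\infty(\cdot,\mu_N)=V_N=V_\infty$, and the closed loop reaches the origin within $N-1$ steps. The problem with the added constraint $x(N)=0$ is feasible and has value $V_\infty$.

*Proof.* An optimal control of length $N$, continued by zeros, has infinite-horizon cost $V_N(x)$. This gives $V_N=V_\infty$ and the last claim. The tail of this control shows that
$$V_\infty(x+B\mu_N(x))\le V_\infty(x)-\ell(x,\mu_N(x)).$$
Summing along the closed loop gives $J_\infty^{\rm cl}=V_\infty$. The first $N$ closed-loop inputs thus cost at most $V_N(x)$, so they are optimal and reach the origin by time $N-1$. ∎

## III. Pricing the Optimal Control Problem

This section develops the dual problem. For $a,b\in\mathbb R^n$, define
$$H(a,b)=\max\{a^\top x-\ell(x,u)-b^\top(x+Bu)\mid (x,u)\text{ admissible}\}.$$
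The function $H$ is non-negative, and it is non-increasing in $b$. Since $x+Bu\le\bar x$,
$$H(a,b-\delta)\le H(a,b)+\bar x^\top\delta\qquad(\delta\ge0).\tag{3}$$
Moreover, $H(0,0)=0$, and the equation for $p$ gives $H(p,p)=0$.

An admissible step is a flow $f$ in a network with nodes $i^0,i^1,i^2,i^3$ for $i\in\mathcal V$ and one further node $g^2$. Flow is conserved at $i^1$ and $i^2$ for $i\in\mathcal V$. The arcs are as follows.

| Arc $(v,w)$ | Flow $f_{vw}$ | Capacity $\bar f_{vw}$ | Cost $d_{vw}$ |
|---|---|---|---|
| $(i^0,i^1)$ | $x_i$ | $\bar x_i$ | $s_i$ |
| $(i^1,i^2)$ | $x_i-\sum_j u_{ij}$ | $\bar x_i$ | $0$ |
| $(i^1,j^2)$ | $u_{ij}$ | $\bar u_{ij}$ | $r_{ij}$ |
| $(i^2,i^3)$ | $(x+Bu)_i$ | $\bar x_i$ | $0$ |

By linear programming duality,
$$H(a,b)=\min_y\sum_{(v,w)}\bar f_{vw}\,(y_v-y_w-d_{vw})_+,\tag{4}$$
where the potential $y$ satisfies $y_{i^0}=a_i$, $y_{i^3}=b_i$ and $y_{g^2}=0$. Every maximising step and every minimising potential satisfy
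$$f_{vw}>0\ \Rightarrow\ y_v-y_w\ge d_{vw},\qquad y_v-y_w>d_{vw}\ \Rightarrow\ f_{vw}=\bar f_{vw}.\tag{5}$$
Each term in (4) is a convex function of a difference, and hence submodular in $y$. Taking the maximum and the minimum of two optimal potentials gives
$$H(a\vee a',b\vee b')+H(a\wedge a',b\wedge b')\le H(a,b)+H(a',b').\tag{6}$$

For a terminal weight $c\in\{0,p\}$, let $W^c_N(x)$ be the minimum of $J_N(x,u)+c^\top x(N)$. In particular, $W_N^0=V_N$. Dualising the initial condition and the dynamics yields
$$W_N^c(x)=\max_\pi D(x,\pi),\qquad D(x,\pi)=\pi_0^\top x-\sum_{t=0}^{N-1}H(\pi_t,\pi_{t+1}).\tag{7}$$
The maximum is over price sequences $\pi_0,\dots,\pi_N\in\mathbb R^n$ with $\pi_N=c$.

For any optimal prices, step $t$ of any optimal control attains $H(\pi_t,\pi_{t+1})$. Suppose that in this step some commodity passes from $i$ to $j$, where $j=i$ means that it stays. With $\pi_{t,g}=0$, condition (5) gives
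$$\pi_{t+1,j}\le\pi_{t,i}-s_i.\tag{8}$$

**Proposition 1.** Fix $N$ and $c\in\{0,p\}$. Among the maximisers of (7) with $\pi_t\ge c$ for all $t$, there is a least one, denoted $\pi(x)$. With $\bar\pi=\pi(\bar x)$,
$$\pi(x)\le\bar\pi\quad(x\in\mathbb X),\qquad \bar\pi_0\ge\bar\pi_1\ge\dots\ge\bar\pi_N.$$

*Proof.* Since $H\ge0$ and $H(c,c)=0$, inequality (6) shows that replacing each $\pi_t$ by $\pi_t\vee c$ does not decrease $D$. Hence maximisers bounded below by $c$ exist. For $x\le x'$, inequality (6) also gives
$$D(x,\pi\wedge\pi')+D(x',\pi\vee\pi')\ge D(x,\pi)+D(x',\pi').$$
Taking $x=x'$ shows that these maximisers are closed under $\wedge$. They form a closed set that is bounded below, so it has a least element. Taking $x'=\bar x$ shows that $\pi(x)\wedge\bar\pi$ is optimal for $x$, whence $\pi(x)\le\bar\pi$.

For the monotonicity in time, write $\pi=\bar\pi$ and set $\pi_{N+1}=c$. Define
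$$a_t=\pi_t\vee\pi_{t+1},\qquad b_0=\pi_0,\qquad b_{t+1}=\pi_t\wedge\pi_{t+1}\qquad(0\le t\le N).$$
Both sequences are bounded below by $c$, and $a_N=b_N=b_{N+1}=c$. By (6), for $t<N$,
$$H(a_t,a_{t+1})+H(b_{t+1},b_{t+2})\le H(\pi_t,\pi_{t+1})+H(\pi_{t+1},\pi_{t+2}).$$
Sum over $t$ and use $a_0+b_0=2\pi_0+(\pi_1-\pi_0)_+$. This gives
$$D(\bar x,a)+D(\bar x,b)-2D(\bar x,\pi)\ge\bar x^\top(\pi_1-\pi_0)_++H(\pi_0,\pi_1)-H(\pi_0,\pi_0\wedge\pi_1).$$
The right-hand side is non-negative by (3), so $b$ is optimal. Since $b\le\pi$ and $\pi$ is least, $b=\pi$. This is the claimed monotonicity. ∎

From other initial states, a price may rise when commodity arrives from upstream. Proposition 1 lets us avoid such waves by studying the full network only.

## IV. Bounding the Exact Horizon

### A. A graph-computable horizon

Let $\kappa_i$ be the bottleneck capacity of the shortest route from $i$, and let $\tau$ be the sum of the resulting drain times:
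$$\kappa_g=\infty,\qquad \kappa_i=\min\{\bar x_i,\ \bar u_{i\nu(i)},\ \kappa_{\nu(i)}\},\qquad \tau=\sum_{i\in\mathcal V}\frac{\bar x_i}{\kappa_i}.$$
Without capacities, the value over $k$ steps is $(p^{(k)})^\top x$, where $p^{(0)}=0$, $p^{(k)}_g=0$ and
$$p_i^{(k+1)}=s_i+\min\Big\{p_i^{(k)},\ \min_{(i,j)}\big(r_{ij}+p_j^{(k)}\big)\Big\}.$$
Let $N_{\rm u}$ be the least $k$ with $p^{(k)}=p$.

**Lemma 2.** We have $\tau\le n\gamma^\star$ and $N_{\rm u}\le n-1+\lceil\gamma^\star\rceil$.

*Proof.* Let $\lambda$ attain $\gamma^\star$. By (2), the quantity $\lambda_j\bar x_j$ is non-decreasing along a shortest route, and it is at most $\bar x_j$ and $\bar u_{j\nu(j)}$. Thus $\kappa_i\ge\lambda_i\bar x_i$, and
$$\bar x_i/\kappa_i\le1/\lambda_i\le\hat p_i/s_i\le\gamma^\star.$$

For the second bound, consider a walk from $i$ of $n-1+\lceil\gamma^\star\rceil$ steps, with waiting allowed. If it reaches $g$, it costs at least $p_i$. Otherwise, let $k$ be the vertex of least holding cost among those from which a step starts. Erasing loops leaves a path from $i$ to $k$ of at most $n-1$ steps. The other steps together cost at least $\gamma^\star s_k\ge\hat p_k\ge p_k$. So the walk again costs at least $p_i$. ∎

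**Theorem 1.** Every horizon $N\ge\lfloor\tau\rfloor+N_{\rm u}+1$ is exact. In particular, every $N\ge(n+1)(\gamma^\star+1)$ is exact.

*Proof.* Set $T=\lfloor\tau\rfloor$ and $c=p$. Let $x(\cdot)$ be an optimal trajectory for $W_N^p(\bar x)$, and define
$$A_t=\{i\mid\bar\pi_{t,i}>p_i\},\qquad m_t=\sum_{i\in A_t}x_i(t).$$
Proposition 1 gives $A_{t+1}\subseteq A_t$. We claim that
$$m_t-m_{t+1}\ge\kappa_k\qquad(k\in A_t,\ t<N).\tag{9}$$

Let $y$ be a minimiser in (4) for $(\bar\pi_t,\bar\pi_{t+1})$. Define a reference potential $y^0$ by $p_i-s_i$ at $i^1$, by $p_i$ at $i^0,i^2,i^3$, and by $0$ at $g^2$. It satisfies $y^0_v-y^0_w\le d_{vw}$ on every arc. By (5), no flow enters the set $Q=\{v\mid y_v>y_v^0\}$. The flow leaving $Q$ therefore equals $m_t-m_{t+1}$.

Let $i$ be the last vertex of $A_t$ on the route $k,\nu(k),\dots,g$, and let $j=\nu(i)$. Consider the path $i^0,i^1,j^2,j^3$, stopped at $g^2$ if $j=g$. It starts in $Q$. It ends outside $Q$, because $j\notin A_t\supseteq A_{t+1}$. All its arcs satisfy $y_v^0-y_w^0=d_{vw}$, so by (5) an arc on which it leaves $Q$ is saturated. That arc has capacity at least $\kappa_k$, which proves (9).

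Now label the vertices so that $\kappa_1\le\dots\le\kappa_n$. Let $\Phi$ be the piecewise linear function with $\Phi(0)=0$ and slope $1/\kappa_k$ between $\sum_{i<k}\bar x_i$ and $\sum_{i\le k}\bar x_i$. If $k=\max A_t$, then $m_t\le\sum_{i\le k}\bar x_i$, so $\Phi$ has slope at least $1/\kappa_k$ on $[0,m_t]$. By (9), $\Phi(m_t)-\Phi(m_{t+1})\ge1$ whenever $A_t\ne\emptyset$. Since $\Phi(m_0)\le\tau$, it follows that $A_T=\emptyset$.

By Proposition 1, $\pi_t(x)=p$ for all $t\ge T$ and all $x\in\mathbb X$. Truncating these prices at time $T$ does not change $D$, so $W_N^p\le W_T^p$. The last $N_{\rm u}$ stages of a control of length $T+N_{\rm u}$ cost at least $p^\top x(T)$. Therefore
$$V_N\le W_N^p\le W_T^p\le V_{T+N_{\rm u}}\le V_{N-1}.$$
On the other hand, every optimal control for $V_N(x)$ satisfies $V_N(x)\ge V_{N-1}(x)+s^\top x(N-1)$. Thus $x(N-1)=0$. The second statement follows from Lemma 2. ∎

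### B. A horizon from Assumption 1 alone

The constant $\gamma^\star$ can exceed the best $\gamma$ by an arbitrary factor, for instance when a thin shortest route runs beside a wide and slightly more expensive one. We now remove the dependence on shortest routes. Throughout this subsection, Assumption 1 holds and
$$c=0,\qquad C=\lfloor4\gamma\rfloor.$$
The first two lemmas show that a high price at a vertex requires a large amount of highly priced commodity at earlier times.

**Lemma 3.** If $a_k\ge Cs_k$ for some $k$, then $H(a,a)\ge s_k\bar x_k$.

*Proof.* Let $\xi(0)$ equal $\bar x_i$ at the vertices with $a_i\ge Cs_i$, and $0$ elsewhere. Put $\omega=s^\top\xi(0)\ge s_k\bar x_k$. Let $\xi(\cdot)$ be an optimal trajectory of length $C$, whose cost is at most $\gamma\omega$.

The choice of $\xi(0)$ gives $(a-Cs)^\top(\xi(0)-\xi(j))\ge0$ for all $j$. By the definition of $H$, for $1\le j<C$,
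$$C\big(\omega-s^\top\xi(j)\big)\le a^\top(\xi(0)-\xi(j))\le jH(a,a)+\gamma\omega.$$
The left-hand side vanishes for $j=0$. Summing and using $\sum_{j<C}s^\top\xi(j)\le\gamma\omega$ gives
$$\big(C^2-(2C-1)\gamma\big)\,\omega\le\tfrac12C(C-1)H(a,a).$$
Since $\gamma<(C+1)/4$, the factor on the left is at least $C(C-1)/2$. ∎

**Lemma 4.** Let $x(\cdot)$ be an optimal trajectory for $V_N(\bar x)$. Suppose that $P=\bar\pi_{t^*,k}\ge Cs_k$. Then for every $t\le t^*$,
$$\sum_{i:\ \bar\pi_{t,i}>P-Cs_k}x_i(t)\ \ge\ (t^*-t+1)\,\frac{\bar x_k}{C}.$$

*Proof.* Note that $t^*<N$, since $\bar\pi_N=0$. Define
$$\psi(z)=\min\{(z-P+Cs_k)_+,\ Cs_k\}.$$
This function is non-decreasing and 1-Lipschitz, with $\psi(0)=0$.

Fix $t\le t^*$. Let $f$ be the flow of step $t$, and let $y$ be a corresponding optimal potential. On every arc,
$$\bar f_{vw}\big(\psi(y_v)-\psi(y_w)-d_{vw}\big)_+\le f_{vw}\big(\psi(y_v)-\psi(y_w)\big).$$
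Indeed, the right-hand side is non-negative by (5). If the left-hand side is positive, then $y_v-y_w>d_{vw}$, so $f_{vw}=\bar f_{vw}$. Summing over the arcs and using (4) gives
$$H(\psi(\bar\pi_t),\psi(\bar\pi_{t+1}))\le\psi(\bar\pi_t)^\top x(t)-\psi(\bar\pi_{t+1})^\top x(t+1).$$

By Proposition 1, $\psi(\bar\pi_{t+1})\le\psi(\bar\pi_t)$ and $\psi(\bar\pi_{t,k})=Cs_k$. The left-hand side is thus at least $H(\psi(\bar\pi_t),\psi(\bar\pi_t))$, which is at least $s_k\bar x_k$ by Lemma 3. Summing from $t$ to $t^*$ gives
$$\psi(\bar\pi_t)^\top x(t)\ge(t^*-t+1)s_k\bar x_k.$$
The claim follows because $\psi\le Cs_k$ and $\psi$ vanishes up to $P-Cs_k$. ∎

We also need an elementary estimate. Its proof follows the pattern of the classical proof of Hardy's inequality [16, Section 9.8].

**Lemma 5.** For $w_1,\dots,w_l>0$, let $X_k=\sum_{i\le k}w_i$ and $Y_k=\sum_{i\le k}\sqrt{w_i}$. Then
$$\sum_{k=1}^l\frac{w_k+Y_k^2-Y_{k-1}^2}{X_k}\le4l.$$

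*Proof.* Let $\Theta=\sum_k(Y_k^2-Y_{k-1}^2)/X_k$. Set $\beta_1=0$ and $\beta_k=Y_{k-1}^2w_k/(X_{k-1}X_k)$ for $k\ge2$. Summation by parts gives $\Theta\ge\sum_k\beta_k$. The arithmetic–geometric mean inequality gives
$$\frac{Y_k^2-Y_{k-1}^2}{X_k}=\frac{2Y_{k-1}\sqrt{w_k}+w_k}{X_k}\le\frac{\beta_k}2+\frac{2X_{k-1}+w_k}{X_k}=\frac{\beta_k}2+2-\frac{w_k}{X_k}.$$
Hence $\Theta\le4l-2\sum_kw_k/X_k$, which implies the claim. ∎

**Theorem 2.** Under Assumption 1, every horizon $N>144\,n\gamma$ is exact.

*Proof.* We first rescale prices so that their range does not depend on the spread of the holding costs. For $z\ge0$, let
$$\rho(z)=\int_0^z\max\{1/s_i\mid 2Cs_i\ge z'\}\,dz',$$
with $\max\emptyset=0$. The function $\rho$ is non-decreasing, and it has three further properties:

- $\rho\le R:=2Cn$, by bounding the maximum by a sum.
- $\rho(z)-\rho(z-s_i)\ge1$ for $s_i\le z\le2Cs_i$.
- $\rho(z)-\rho(z/2)\le2C\ln2\le3C/2$, since the integrand is at most $2C/z'$.

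Define the *score* $\zeta_{t,i}=\rho(\bar\pi_{t,i})+t/2$. Call $i$ *congested* at time $t$ if $\bar\pi_{t,i}>2Cs_i$. By (8), commodity that passes from $i$ to $j\in\mathcal V$ in step $t$ of an optimal trajectory from $\bar x$ satisfies
$$\zeta_{t+1,j}\le\begin{cases}\zeta_{t,i}+\tfrac12&\text{if $i$ is congested at time $t$},\\[2pt] \zeta_{t,i}-\tfrac12&\text{otherwise}.\end{cases}\tag{10}$$
For each vertex that is ever congested, let $z_i$ be the maximum of $\zeta_{t,i}+\frac12$ over its congested times. Summing over these vertices, set
$$F(\eta)=\sum_i\bar x_i(z_i-\eta)_+.$$
Our aim is to show that every $z_i$ is at most $18Cn$.

*Step 1: little commodity has a high score.* Fix an optimal trajectory from $\bar x$, and let
$$G_t(\eta)=\sum_{i\in\mathcal V}x_i(t)(\zeta_{t,i}-\eta)_+.$$
If every score dropped by $\frac12$, then $G_{t+1}(\eta)$ would be at most $G_t(\eta+\frac12)$. By (10), a congested vertex $i$ adds at most
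$$\bar x_i\big[(z_i-\eta)_+-(z_i-1-\eta)_+\big]$$
to this bound. Hence
$$G_{t+1}(\eta)\le G_t(\eta+\tfrac12)+F(\eta)-F(\eta+1).$$
Since $G_0(\eta)=0$ for $\eta\ge R$, induction on $t$ gives
$$G_t(\eta)\le F(\eta)+F(\eta+\tfrac12)\le2F(\eta)\qquad(\eta\ge R).\tag{11}$$

*Step 2: a high $z_k$ requires much commodity with a high score.* Let $\eta\ge R$, and suppose that $\delta=z_k-\eta>2C$. Let $t^*$ be a congested time that attains $z_k$, and let $P=\bar\pi_{t^*,k}$. Since $\rho(P)\le\eta$, we have $t^*+1\ge2\delta$.

Put $m=\lceil\delta-2C\rceil$ and $t=t^*+1-m$, so that $0\le t\le t^*$. By Lemma 4, an amount of at least $m\bar x_k/C$ has price above $P-Cs_k>P/2$ at time $t$. Its score is at least
$$z_k-\frac{3C}2-\frac m2\ \ge\ \eta+\frac{\delta-2C}2.$$
Thus $G_t(\eta)\ge\bar x_k(\delta-2C)^2/(2C)$. With (11), we obtain
$$z_k-\eta\le2C+2\sqrt{CF(\eta)/\bar x_k}.$$
This also holds trivially when $z_k-\eta\le2C$.

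Multiply by $\bar x_k$ and sum over the vertices with $z_k>\eta$. Let $X$ and $Y$ be the sums of $\bar x_k$ and $\sqrt{\bar x_k}$ over these vertices. Then
$$F(\eta)\le2CX+2Y\sqrt{CF(\eta)}\le2CX+\tfrac12F(\eta)+2CY^2,$$
and so
$$F(\eta)\le4C(X+Y^2).\tag{12}$$

*Step 3: the scores are bounded.* If no $z_i$ exceeds $R$, the aim is met. Otherwise, label the vertices with $z_i>R$ so that $z_1\ge\dots\ge z_l$, and put $z_{l+1}=R$. Use the notation of Lemma 5 with $w_k=\bar x_k$, and set $F_k=F(z_{k+1})$. Then
$$F_0=0,\qquad F_k-F_{k-1}=X_k(z_k-z_{k+1}),\qquad F_k\le4C(X_k+Y_k^2),$$
where the last bound is (12). Summation by parts gives
$$z_1-R=\sum_{k=1}^l\frac{F_k-F_{k-1}}{X_k}=\frac{F_l}{X_l}+\sum_{k<l}F_k\Big(\frac1{X_k}-\frac1{X_{k+1}}\Big).$$
Every $F_k$ has a positive coefficient here. Insert the upper bounds and reverse the summation by parts. Lemma 5 then yields
$$z_1-R\le4C\sum_{k=1}^l\frac{w_k+Y_k^2-Y_{k-1}^2}{X_k}\le16Cn.$$
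Hence every $z_i$ is at most $18Cn$.

*Step 4: arbitrary initial states.* Take any $x\in\mathbb X$ and any optimal control of length $N$. Define scores and congestion using $\pi(x)$ in place of $\bar\pi$. Then (10) still holds.

Since $\pi(x)\le\bar\pi$, a vertex that is congested for $\pi(x)$ is also congested for $\bar\pi$, with at least the same score. Commodity starts with score at most $R$. Its score can rise only at a congested vertex $i$, and then to at most $z_i$. So all commodity has score at most $18Cn$ at all times.

If $x_i(t)>0$ and $t<N$, then (8) gives $\pi_{t,i}(x)\ge s_i$, and so the score exceeds $t/2$. This forces $t<36Cn$. As $N-1\ge36Cn$, we conclude that $x(N-1)=0$. ∎

**Remark 1.** By Lemma 1, the infinite-horizon problem reduces to one minimum-cost flow problem on $O(n^2\gamma)$ nodes, whatever the magnitudes of the costs and capacities.

## V. Sharpness of the Bounds

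We now show that the product $n\gamma$ cannot be avoided. The example is a queue on a path, with a shortcut whose benefit only becomes visible beyond the horizon.

**Theorem 3.** Let $n\ge2$ and $N\ge1$.

(a) Let $h$ be an integer with $2\le h<\gamma$ and $N<nh$. There is a network with $n$ vertices and $\gamma^\star\le\gamma$ on which every choice of $\mu_N$ satisfies
$$\frac{J^{\rm cl}_\infty(\bar x,\mu_N)}{V_\infty(\bar x)}\ge1+\frac1{2\gamma^2}\Big(1-\frac h\gamma\Big)^{N/h}.\tag{13}$$
Such an $h$ exists whenever $\gamma>2$ and $N<n(\gamma-1)$.

(b) Let $\gamma>3/2$ and $N<2n(\gamma-1)$. There is a network with $n$ vertices that satisfies Assumption 1 and on which every choice of $\mu_N$ has $J^{\rm cl}_\infty(\bar x,\mu_N)>V_\infty(\bar x)$.

In both cases, deleting one edge preserves the stated bound $\gamma$ and makes $x(N)=0$ unreachable from $\bar x$.

*Proof.* Fix an integer $h\ge2$ with $N<nh$, and fix $q\in(0,1)$. Take the path $1\to2\to\dots\to n\to g$, with edges of capacity $1$ and cost $0$. Set $\bar x_i=h$ and $s_i=q^{i-1}$. Define
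$$\sigma_t=\begin{cases}q^{\lfloor t/h\rfloor},&0\le t<nh,\\0,&t\ge nh,\end{cases}\qquad \Delta=\frac{\sigma_N}2.$$
Add a shortcut $(1,g)$ with capacity $1$ and cost $r_0=\sum_{t\ge1}\sigma_t-\Delta$.

*The loss of MPC.* Let $E(m)$ be the least holding cost of an admissible state with total content $m$, and let $E(m)=0$ for $m\le0$. This function is convex and non-decreasing. Its slope on $[nh-t-1,\,nh-t]$ is $\sigma_t$. Write $E_t=E(nh-t)$.

The *path policy* sends $u_i=\min\{1,x_i\}$ along the path edge leaving $i$ and ignores the shortcut. It is admissible. From $\bar x$, it empties the vertices in order and has stage cost $E_t$ at time $t$.

Now take any control from $\bar x$, with shortcut flows $v_t$. Its content at time $t$ is at least $nh-t-\sum_{t'<t}v_{t'}$. By convexity,
$$s^\top x(t)\ge E_t-\sigma_t\sum_{t'<t}v_{t'}.$$
For every $K$, this gives
$$J_K\ge\sum_{t<K}E_t+\sum_{t<K}v_t\Big(r_0-\sum_{t<t'<K}\sigma_{t'}\Big).\tag{14}$$

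For $K=N$, each coefficient of $v_t$ is at least $\sigma_N-\Delta>0$. Comparison with the path policy shows that no optimal plan uses the shortcut. Hence the closed loop has $v_0=0$. For $t\ge1$ and any $K$, the coefficient of $v_t$ is at least $\sigma_1-\Delta>0$. Applying (14) to the closed loop therefore gives
$$J^{\rm cl}_\infty(\bar x,\mu_N)\ge\sum_tE_t.$$

Since $h\ge2$, we may instead follow the path policy and also send one unit over the shortcut at time $0$. The stage cost at each $t\ge1$ is then $E_{t+1}=E_t-\sigma_t$. The total cost is $\sum_tE_t-\Delta$. Consequently,
$$J^{\rm cl}_\infty(\bar x,\mu_N)-V_\infty(\bar x)\ge\Delta\ge\tfrac12q^{N/h}.\tag{15}$$

*Part (a).* Choose $q=1-h/\gamma$. We have $s_1+r_0=h\sum_is_i-\Delta>\sum_is_i$, so all shortest routes follow the path. The choice $\lambda_i=1/h$ satisfies (2) and gives
$$\hat p_i=h\sum_{j\ge i}s_j\le\frac{hs_i}{1-q}=\gamma s_i.$$
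Thus $\gamma^\star\le\gamma$ and $V_\infty(\bar x)\le\gamma s^\top\bar x\le\gamma^2$. Now (13) follows from (15). If $\gamma>2$ and $N<n(\gamma-1)$, take $h=\lceil\gamma\rceil-1$.

*Part (b).* Let $\phi(z)=\sum_{t\ge0}(z-t)_+$. On $[0,h]$, this function is convex, has slope at most $h$, and satisfies $\phi(z)\le z(h+1)/2$. Define
$$U(x)=\sum_i\Big(s_i\phi(x_i)+hx_i\sum_{j>i}s_j\Big).$$
Under the path policy, with $u_0=0$, the next state is $x_i^+=(x_i-1)_++u_{i-1}$. Hence
$$\phi(x_i^+)\le\phi(x_i)-x_i+hu_{i-1}.$$
The linear part of $U$ decreases by $h\sum_is_iu_{i-1}$, so $U(x^+)\le U(x)-s^\top x$. It follows that
$$V_\infty(x)\le U(x)\le\Big(\frac{h+1}2+\frac{hq}{1-q}\Big)s^\top x.$$
Take $h=\lceil2\gamma\rceil-2$. Then $h\ge2$, $N<nh$ and $(h+1)/2<\gamma$. Assumption 1 holds for small $q$, and (15) proves the claim.

Neither bound $\gamma$ relies on the shortcut. Without it, at most one unit leaves per step, so emptying the network takes $nh>N$ steps. ∎

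Let $\varepsilon(n,\gamma,N)$ be the supremum of $J^{\rm cl}_\infty(x,\mu_N)/V_\infty(x)-1$ over all networks with $n$ vertices and $\gamma^\star\le\gamma$, all $x\in\mathbb X\setminus\{0\}$, and all choices of $\mu_N$.

**Corollary 1.** Let $n\ge2$ and $\gamma>2$. Then $\varepsilon>0$ for $N<n(\gamma-1)$, and $\varepsilon=0$ for $N\ge(n+1)(\gamma+1)$. If $\gamma\to\infty$, $N/(\gamma\ln\gamma)\to\infty$ and $N/(n\gamma)\to0$, then
$$\varepsilon(n,\gamma,N)=\exp\big(-(1+o(1))N/\gamma\big).$$

*Proof.* The first two statements follow from Theorem 3(a), Theorem 1 and Lemma 1. In the asymptotic regime, the upper bound is (1). For the lower bound, use (13) with $h=\max\{2,\lfloor N/n\rfloor+1\}$, which satisfies $h/\gamma\to0$. ∎

## VI. Numerical Example

We return to the five-vertex network of [1, Example 1]. Its holding costs are $s^\top=(10\ \,5\ \,1\ \,3\ \,2)$, and all storage capacities equal $1$. The shortest routes use the edges $(1,2)$ and $(2,3)$, of capacity $1/4$, and the edges $(3,g)$, $(4,3)$ and $(5,3)$, of capacity $1$. Hence
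$$\kappa^\top=(\tfrac14\ \,\tfrac14\ \,1\ \,1\ \,1),\qquad \tau=11.$$
The iterates $p^{(1)},\dots,p^{(4)}$ are
$$(10\ \,5\ \,1\ \,3\ \,2),\quad(16\ \,7\ \,2\ \,5\ \,4),\quad(18\ \,8\ \,2\ \,6\ \,5),\quad(19\ \,8\ \,2\ \,6\ \,5).$$
The last one equals $p$, so $N_{\rm u}=4$. By Theorem 1, every $N\ge16$ is exact.

The simulation in [1] uses $N=16$, for which (1) gives $\alpha_N=0.54$ and so allows a loss of about $85\%$. In fact, that controller is optimal from every initial state. In particular, the closed-loop cost $56.5$ reported there equals $V_\infty(\bar x)$.

## VII. Conclusions

For capacity-constrained positive systems in incidence form, MPC without terminal conditions becomes exactly optimal at a horizon bounded in terms of $n$ and $\gamma$ alone. For the certificate of [1], the worst-case threshold is asymptotically $n\gamma^\star$. In the range of Corollary 1, below this threshold, the exponent of the known estimate cannot be improved.

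Under Assumption 1 alone, we have determined the order $n\gamma$ but not the asymptotic constant, which lies between $2$ and $144$. We expect the lower value to be correct. It also remains open whether similar bounds hold for dynamics that do not conserve the commodity.
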